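# THE POSTPONED ASCENT: A WIDTH LAW FOR WEIGHT-DECAY MINIMIZERS OF DEEP RELU NETWORKS ON NOISY GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Label noise can make test loss rise at large width, an effect known as the final ascent. Its original analysis treats random features. It leaves open whether, when all layers are learned, more data removes the ascent or only moves it. We answer this question for global minimizers of the squared loss with weight decay over ReLU networks of depth $L$ and width $k\ge5$. Inputs and noise are Gaussian. The dimension $d$ and the ratio $n/d$ diverge, with $\log n=o(d)$, while the noise-to-sample size ratio $\kappa=\sigma^2d/n\le 1/2$, the width and the weight decay stay fixed. For a linear target and two layers, a suitable weight decay gives risk $O(\kappa\log(1/\kappa))$ at every width. For a linear target, $L\ge3$ and $k\ge\kappa^{-1/2}$, the risk under the best weight decay is $\min\{1,\kappa^{2-2/L}k^{2-4/L}\}$ up to logarithmic factors. Beyond a width of order $\kappa^{-(L-1)/(L-2)}$, no weight decay beats a constant predictor on any unit-variance Lipschitz target. We also show that a broad class of neuron-wise penalties cannot stop the ascent, while a penalty that couples the layers stops it for linear targets. These results concern minimizers, and we do not analyze gradient descent.

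## 1 INTRODUCTION

A common rule in deep learning is to make the model large and let regularization control its capacity. Xue et al. (2022) challenged this rule for noisy labels. They observed a *final ascent* of the test loss as width grows. They explained it in random feature regression, where it is governed by the ratio $\kappa$ of the noise variance to the number of samples per dimension.

Two questions remain. First, they saw the ascent fade on larger datasets, and noted that experiments cannot tell whether it disappears or moves beyond the widths tested. They expected it to disappear. Second, their theory uses a fixed ridge penalty, and in such models tuning the ridge restores the benefit of width. One could therefore suspect that the ascent only reflects poor tuning.

We answer both questions for weight-decay minimizers with every layer learned, in the Gaussian model and the large-sample limit of Xue et al. The answer depends on depth:

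*with three or more layers, every positive noise-to-sample size ratio produces a final ascent, and tuning the weight decay does not remove it.*

For a linear target we determine the tuned ascent up to logarithmic factors. With three layers, for example, the risk is at most about $\kappa$ up to width $\kappa^{-1/2}$. It then grows like $\kappa^{4/3}k^{2/3}$ until it reaches the risk of a constant predictor at width about $\kappa^{-2}$. With two layers it stays below $O(\kappa\log(1/\kappa))$ throughout.

The cause is that first-layer neurons share the layers above them. Each extra neuron can lower the training loss by about $\kappa$ by fitting noise. The upper layers amplify all these neurons at once, so the penalty for $k$ of them grows only like $k^{2/L}$. When $L\ge3$, the gain eventually exceeds the cost.

This has three implications within the model. First, the ratio that decides whether a deep network can learn is $\kappa k^{(L-2)/(L-1)}$, which includes the width. Second, width has to be tuned even when weight decay is tuned. Finally, better optimization can hurt, because for linear targets and small $\kappa$ a good local minimum survives at widths where every global minimum fails.

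## 2 RELATION TO PRIOR WORK

Xue et al. (2022) derived the label-noise variance of linear random features in closed form. It increases with width but never exceeds $\kappa$. Nakkiran et al. (2021) showed that an optimal ridge makes the risk monotone in certain linear models. Simon et al. (2024) reached the same conclusion for general random features under a Gaussian universality ansatz.

For learned features, the closest work is Girardin et al. (2026). They use state-evolution predictions to obtain width scaling laws for two-layer quadratic networks, and find that optimal regularization attains the same exponents as optimal width. Our two-layer bound agrees with this picture, and our lower bounds show that it fails from three layers on. Ardeshir et al. (2023) proved that minimum-norm two-layer interpolation is statistically suboptimal for noiseless parities. The failure studied here is caused by noise and occurs even for linear targets.

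We use several existing ideas. The reduction of weight decay to a product of layer norms, and the layer-by-layer bounding of complexity, appear in Neyshabur et al. (2015) and Golowich et al. (2018). Lemma 9 localizes such bounds near a linear function, which is what makes our upper and lower exponents match. Our noise-fitting network adapts the derivative neurons of Bubeck et al. (2020). A gap between zero and nonzero solutions is familiar for concave penalties (Chen et al., 2010). Ziyin & Ueda (2022) found a first-order transition to the zero predictor in deep linear networks as weight decay grows, and proposed penalizing a higher power of the norm. Our transition is driven by width and leads to a solution that fits noise.

## 3 THEORETICAL ANALYSIS OF DEEP RELU NETWORKS

The training set consists of independent pairs with

$$x_i\sim\mathcal N(0,I_d),\qquad y_i=g(x_i)+\sigma\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,1),\qquad i=1,\dots,n,$$

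where the noise is independent of the inputs. The target $g$ has variance $1$ and a Lipschitz constant bounded independently of $d$. It is *linear* if $g(x)=w^\top x$ with $|w|=1$.

Let $\varphi(t)=\max\{t,0\}$. A network of depth $L\ge2$, with $k$ neurons in each hidden layer, computes

$$f(x)=W_L\,\varphi\big(W_{L-1}\cdots\varphi(W_1x+b_1)\cdots+b_{L-1}\big)+b_L .$$

We study the global minimizers of

$$J=\frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+\lambda\sum_{l=1}^L\|W_l\|_F^2,\qquad\lambda>0. \tag{1}$$

Biases are not penalized. We write $M=\prod_l\|W_l\|_F$ and $\mathbf{Risk}=\mathbb E_x(f(x)-g(x))^2$. The best constant predictor has risk $1$.

We take the limit

$$d\to\infty,\qquad n/d\to\infty,\qquad \log n=o(d),\qquad \sigma^2=\kappa\, n/d,$$

with $\kappa\in(0,1/2]$, $k\ge5$, $L$ and $\lambda$ fixed. As in the theory of Xue et al., the number of trained parameters is then proportional to $d$ and smaller than $n$.

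Every bound below holds for all minimizers, up to an additive $o(1)$, with probability tending to one. The tuned risk $\mathbf{Risk}^*$ is at most $a$ if some fixed $\lambda$ gives $\mathbf{Risk}\le a$. It is at least $a$ if every fixed $\lambda$ gives $\mathbf{Risk}\ge a$. Constants $c,C>0$ depend only on $L$. We set

$$\Lambda=\max\{\sqrt\kappa,\ \kappa^{1-1/L}k^{1-2/L}\},\qquad \ell=\log(k/\kappa),\qquad \ell_\lambda=\ell+\max\{0,\log(1/\lambda)\}.$$

### 3.1 THE ASCENT AT FIXED WEIGHT DECAY

Up to logarithms, $\Lambda$ is the weight decay needed to keep a width-$k$ network from fitting noise.

**Theorem 1.** *Let $g$ be linear and $L\ge2$.*

*(a) If $\lambda\ge C\Lambda\ell^{1-2/L}+C\sqrt{\kappa\log(1/\kappa)}$, then $M\le2$ and*
$$c\min\{\lambda^2,1\}\le\mathbf{Risk}\le C\min\{\lambda^2,1\}.$$

*(b) If $\lambda\le c\Lambda$, then $M\ge c\sqrt\kappa\,k$ and*
$$c\,\kappa k/\ell_\lambda\le\mathbf{Risk}\le C\,\kappa k\,\ell_\lambda .$$

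For $L=2$, the condition in (a) does not involve the width. For $L\ge3$, every fixed $\lambda$ falls under (b) once the network is wide enough. The proof is in Appendix A.5.

### 3.2 INCORPORATING OPTIMAL TUNING INTO THE ANALYSIS

Raising $\lambda$ with the width avoids case (b), but it shrinks the signal. This trade-off gives our main result.

**Theorem 2.** *Let $g$ be linear. If $L=2$, then $\mathbf{Risk}^*\le C\kappa\log(1/\kappa)$ at every width. If $L\ge3$ and $k\le\kappa^{-1/2}$, then $\mathbf{Risk}^*\le C\kappa\ell^2$. If $L\ge3$ and $k\ge\kappa^{-1/2}$, then*

$$\frac{c}{\ell}\,\min\{1,\kappa^{2-2/L}k^{2-4/L}\}\ \le\ \mathbf{Risk}^*\ \le\ C\ell^2\min\{1,\kappa^{2-2/L}k^{2-4/L}\}.$$

For comparison, ordinary least squares has risk $\kappa$ in this limit. The proof is in Appendix A.6.

### 3.3 ARBITRARY TARGETS

For $L\ge3$, the ascent in Theorem 2 reaches the top near the width

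$$k_*=\kappa^{-(L-1)/(L-2)}.$$

Failure beyond this width does not depend on the target.

**Theorem 3.** *Let $L\ge3$ and let $g$ be any unit-variance Lipschitz target as above.*

*(a) If $\kappa k\ge C$ and $\lambda\le c\Lambda$, then $\mathbf{Risk}\ge c\kappa k$.*

*(b) If $k\ge Ck_*$, then for every $\lambda$, each minimizer is either constant or has $\mathbf{Risk}\ge c\,\kappa k^{(L-2)/(L-1)}$. Moreover, $\mathbf{Risk}^*=1$.*

*(c) Suppose that for each $d$ some network of width $k$ and depth $L$ has $M\le B$ and risk at most $A$. Then $\mathbf{Risk}^*\le 2A+C\Lambda\ell^{1-2/L}B^{2/L}$.*

By (c), the width $k_*$ is sharp up to a logarithmic factor for targets that are well approximated by networks of bounded width and norm. The proof is in Appendix A.7.

## 4 EFFECT OF SAMPLE SIZE ON THE ASCENT

Fix a linear target and $\lambda\in(0,1)$. Multiplying the sample size by a constant $t$, at the same noise level, divides $\kappa$ by $t$.

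With two layers, this eliminates the ascent. Once $\kappa\log(1/\kappa)\le c\lambda^2$, Theorem 1(a) applies at every width.

With three or more layers, it only shifts the ascent. Let $\kappa$ be small relative to $\lambda$ and put

$$k_\lambda=\lambda^{L/(L-2)}\kappa^{-(L-1)/(L-2)}.$$

The risk is of order $\lambda^2$ while $k\ell\le ck_\lambda$. It is of order $\kappa k$, up to logarithms, once $k\ge Ck_\lambda$. Thus $t$ times more data moves the ascent to a width about $t^{(L-1)/(L-2)}$ times larger.

**Discussion.** Our test-risk bounds fix the width before taking the limit. On the training inputs, the dichotomy of Theorem 3(b) also holds for all larger widths, including interpolating ones, and for all $\lambda>0$ at once (Appendix A.7). We do not determine the test risk beyond the interpolation threshold.

## 5 WHEN OTHER PENALTIES ARE APPLIED

The ascent is not specific to squared norms. The next result covers layer-dependent weight decay and the group lasso. Let $W_{l,j}$ denote row $j$ of $W_l$.

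**Theorem 4.** *Let $L\ge3$ and let $g$ be any target as in Section 3. Replace the penalty in (1) by $\sum_{l,j}\omega_l(|W_{l,j}|)$. Assume that the fixed functions $\omega_l\ge0$ are continuous, vanish at $0$, and satisfy $\omega_l(t)\ge\alpha t^p$ for $t\ge1$, for some $\alpha,p>0$. Then $\mathbf{Risk}\ge c'k/\log k$ for all sufficiently large $k$, where $c'>0$ depends on $\kappa$, $L$ and the penalty.*

For linear targets, coupling the layers removes the ascent at every depth.

**Theorem 5.** *Let $g$ be linear, $L\ge2$ and $C\sqrt{\kappa\log(1/\kappa)}\le\lambda\le c$. Each of the following has $\mathbf{Risk}\le C\lambda^2$ at every width:*

*(a) the minimizers of (1) with the penalty replaced by $2\lambda\big(\frac1L\sum_l\|W_l\|_F^2\big)^{L/2}$;*

*(b) the minimizers of (1) subject to $M\le2$.*

*The networks in (b) are also local minima of the unconstrained objective (1).*

Both proofs are in Appendix A.8.

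## 6 THE COMPLEXITY OF THE LEARNED FUNCTIONS

Xue et al. found empirically that, under noise, wider networks learn more complex functions. The same holds for our minimizers. With clean labels and a linear target, comparison with the target gives $M\le1$ at every width. With noisy labels, $L\ge3$ and fixed $\lambda$, Theorem 1(b) gives $M\ge c\sqrt\kappa k$ for large $k$. By Theorem 3(a) and the Gaussian Poincaré inequality, the Lipschitz constant of the learned function is then at least $c\sqrt{\kappa k}$.

For $\lambda$ in the range of Theorem 5, an accurate network with $M<2$ remains a local minimum at these widths. The final ascent is the point at which a noise-fitting network overtakes it in objective value.

## 7 CONCLUSION

For weight-decay minimizers in the Gaussian large-noise limit, depth decides whether the final ascent can be avoided. On a linear target, two-layer networks avoid it with enough data or suitable weight decay. Deeper networks follow a power law in width even after tuning, and past a critical width they learn no unit-variance Lipschitz target better than a constant. It remains open which of the competing minima gradient descent selects from standard initializations, and what the test risk is after interpolation.

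## REFERENCES

N. Ardeshir, D. Hsu, and C. Sanford. Intrinsic dimensionality and generalization properties of the R-norm inductive bias. *COLT*, 2023.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.

X. Chen, F. Xu, and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.*, 2010.

J. Girardin, E. Troiani, Y. Xu, V. Erba, F. Krzakala, and L. Zdeborová. How width and data shape generalization scaling laws in quadratic neural networks. arXiv:2606.28242, 2026.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

P. Nakkiran, P. Venkat, S. Kakade, and T. Ma. Optimal regularization can mitigate double descent. *ICLR*, 2021.

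B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

J. B. Simon, D. Karkada, N. Ghosh, and M. Belkin. More is better in modern machine learning. *ICLR*, 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Xue, K. Whitecross, and B. Mirzasoleiman. The final ascent: When bigger models generalize worse on noisy-labeled data. Preprint, 2022.

L. Ziyin and M. Ueda. Exact phase transitions in deep learning. arXiv:2205.12510, 2022.

## A THEORETICAL RESULTS

**Notations:** We write $\|\cdot\|_n$, $s_n$ and $\mathrm{cov}_n$ for the empirical $L^2$ norm, standard deviation and covariance, and $s$ for the population standard deviation. The symbol $o(1)$ denotes a quantity tending to zero in probability, uniformly over the functions under discussion. "Whp" means with probability tending to one.

We may assume $\mathbb Eg=0$, and $g(x)=x_1$ in the linear case. The input matrix satisfies $\|X\|_{\rm op}\le1.5\sqrt n$ whp, and we work on this event. A network with $M>0$ is an $(M/\|W_1\|_F)$-Lipschitz function of $W_1x$. Hence, at any width,

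$$s_n(f)\le\|f-f(0)\|_n\le2M. \tag{2}$$

We use the following standard facts about a centered Gaussian process (Boucheron et al., 2013; Vershynin, 2018).

- *Borell–TIS.* If all variances are at most $v^2$, the supremum minus its mean is $v^2$-sub-Gaussian.
- *Sudakov–Fernique.* Enlarging the variances of all increments does not decrease the expected supremum.
- *Dudley.* The expected supremum is at most $C\int_0^\infty\sqrt{\log N(\eta)}\,d\eta$, where $N$ is the covering number in the increment metric.

For Lipschitz $q$ we also use the Gaussian Poincaré inequality $s(q)^2\le\mathbb E|\nabla q|^2$ and Stein's identity $\mathbb E\nabla q=\mathbb E[xq]$.

Define

$$G(q)=\sigma\,\mathrm{cov}_n(\epsilon,q),\qquad \mathcal W(\mathcal A)=\kappa^{-1/2}\,\mathbb E_\epsilon\sup_{q\in\mathcal A}G(q).$$

Given $X$, the process $G$ is linear and Gaussian, with variance $\kappa s_n(q)^2/d$. In particular $G(g)=o(1)$. The functional $\mathcal W$ is subadditive over sums of classes. It is unchanged by translation, negation, convex hulls and adding constants. If $s_n\le v$ on $\bigcup_{j\le N}\mathcal A_j$, then Borell–TIS gives

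$$\mathcal W\Big(\bigcup_{j\le N}\mathcal A_j\Big)\le\max_j\mathcal W(\mathcal A_j)+v\sqrt{2\log N/d}. \tag{3}$$

It also gives $\sup_{\mathcal A}G=\sqrt\kappa\,\mathcal W(\mathcal A)+o(1)$ whenever $s_n$ is bounded on $\mathcal A$.

Let $\mathcal F_l$ be the functions computed by networks of depth $l$, width at most $k$, and $M\le1$. Put $\varphi_-(t)=-\varphi(-t)$ and $\mathcal E_l=\{\varphi(p),\varphi_-(p):p\in\mathcal F_{l-1}\}$. By homogeneity and Cauchy–Schwarz over the last hidden layer,

$$\mathcal E_l\subset\mathcal F_l\subset\mathbb R+\mathrm{conv}\,\mathcal E_l. \tag{4}$$

### A.1 UNIFORM CONVERGENCE

**Lemma 6.** *Fix $m$ and $B$. Consider all functions $q=F(Vx)$ and $q=F(Vx)-g$, where $V\in\mathbb R^{m\times d}$, $\|V\|_F\le1$ and $F$ is $B$-Lipschitz. Uniformly over these functions, the empirical and population means differ by $o(1)$, and $s_n(q)=s(q)+o(1)$.*

*Proof.* Assume $F(0)=0$. Choose an $\eta$-net of matrices $V'$ of size at most $(3/\eta)^{md}$. Choose a finite family of $B$-Lipschitz functions $F'$ that is $\eta$-dense in the supremum norm on the ball of radius $T$. For suitable $V'$ and $F'$,

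$$|F(Vx)-F'(V'x)|\le B|(V-V')x|+\eta+2B(|V'x|-T)_+ .$$

The first term has empirical and population $L^2$ norms at most $2B\eta$. The $e^{O(d)}$ functions $F'(V'x)$, $F'(V'x)-g$ and $(|V'x|-T)_+$ are uniformly sub-Gaussian. Since $n/d\to\infty$, Bernstein's inequality and a union bound give uniform convergence of their first two moments. The population norm of $(|V'x|-T)_+$ tends to zero uniformly as $T\to\infty$. Let $T\to\infty$ and $\eta\to0$. □

### A.2 UPPER BOUNDS ON NOISE FITTING

**Lemma 7.** *(a) $\mathcal W(\{\beta^\top x:|\beta|\le\eta\})\le1.5\eta$.*

*(b) $\mathcal W(\{h(x_1):h\text{ is 1-Lipschitz}\})=o(1)$.*

*(c) Uniformly over $\mathcal P\subset\mathcal F_l$, we have $\mathcal W(\varphi\circ\mathcal P)\le\mathcal W(\mathcal P)+o(1)$. The same holds for $\varphi_-$.*

*Proof.* (a) The expected supremum of $G$ is at most $\eta\sigma\|X\|_F/n\le1.5\eta\sqrt\kappa$.

(b) We have $G(h)=\int h'(t)\,G(\mathbf 1\{x_1>t\})\,dt$. Hence $\mathcal W\le d^{-1/2}\int s_n(\mathbf 1\{x_1>t\})\,dt$. By Gaussian tails, the expectation of this integral is bounded.

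(c) On the sample, $|p-p(0)|\le2\sqrt n$. So clipping the offset $p(0)$ to $[-2\sqrt n,2\sqrt n]$ changes $\varphi(p)$ on the sample only by a constant. Split the class into $O(\sqrt n)$ parts according to the unit interval containing the clipped offset. Within a part, the empirical means lie in an interval of length $5$, by (2).

Since $s_n(\varphi(p)-\varphi(p'))\le\|p-p'\|_n$, Sudakov–Fernique compares $G(\varphi(p))$ with the uncentered process $\frac\sigma n\sum_i\epsilon_ip(x_i)$. This bounds $\mathcal W$ on each part by $\mathcal W(\mathcal P)+5/\sqrt d$. Now apply (3) and $\log n=o(d)$. Negation gives the claim for $\varphi_-$. □

Write $\ell(M)=\log(k(2+M)/\kappa)$.

**Lemma 8.** *For each $a\in(0,1)$ there is a constant $C_a$, depending on $a$ and $L$, such that whp every width-$k$ network satisfies*

$$G(f)\le2\sqrt\kappa\,M, \tag{5}$$

$$G(f-g)\le C_a\sqrt{\kappa k\,\ell(M)}\;s_n(f-g)+a\kappa. \tag{6}$$

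*Proof.* Lemma 7, (3) and (4) give $\mathcal W(\mathcal F_l)\le1.5+o(1)$ by induction. Concentration and scaling give (5).

For (6), we first cover $\mathcal F_L$. Rescale so that every $\|W_l\|_F\le1$. Let $c_l$ be the preactivation of layer $l$ at input $0$, and let $a_l(x)$ be its output minus its output at $0$. Then

$$a_0=x,\qquad a_l=\varphi(W_la_{l-1}+c_l)-\varphi(c_l),\qquad f-f(0)=W_La_{L-1}.$$

Clipping the entries of $c_l$ to $[-2\sqrt n,2\sqrt n]$ changes nothing on the sample. Changing one layer at a time gives

$$s_n(f-f')\le2\sum_l\|W_l-W_l'\|_F+\sum_l|c_l-c_l'|.$$

There are at most $kd+Lk^2$ weights and $Lk$ offsets. Since $\log n=o(d)$, the $\eta$-entropy of $\mathcal F_L$ in $s_n$ is eventually at most $2kd\log(2+C/\eta)$. Dudley's bound yields

$$\mathcal W(\{f-g:M\le B,\ s_n(f-g)\le r\})\le Cr\sqrt{k\log(2+B/r)}.$$

Apply this with $B=2^i$ and $r=2^jr_B$ for $i,j\ge0$, where $r_B=a'\kappa/(kB)$ and $a'\in(0,1)$. By (2), only $O(\ell(B)+\log(1/a'))$ values of $j$ are needed for each $i$. The supremum of $G$ exceeds its mean by $r\sqrt{\kappa k\ell(B)}$ with probability at most $e^{-dk\ell(B)/2}$. These probabilities sum to $o(1)$.

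Rounding $M$ and $s_n(f-g)$ up to the grid gives

$$G(f-g)\le C\sqrt{\kappa k\big(\ell(B)+\log(1/a')\big)}\,\big(s_n(f-g)+r_B\big).$$

Since $\ell(B)\le3kB/\kappa$, the contribution of $r_B$ is at most $Ca'\kappa\sqrt{3+\log(1/a')}$. This is at most $a\kappa$ for small $a'$. □

The next lemma says that a network whose norm is almost entirely spent on the linear target can fit little noise with its nonlinear part. Write $x=(z,u)$ with $z=x_1$, and set

$$\beta_f=\mathbb E\nabla_uf,\qquad D=M-\mathbb E\,\partial_zf\ge0.$$

**Lemma 9.** *Whp, every width-$k$ network with $M\le2$ satisfies*

$$G(f)\le2\sqrt\kappa\,|\beta_f|+C\sqrt{\kappa\log(1/\kappa)}\,(D+\kappa).$$

*Proof.* For $f\in\mathcal F_l$ define

$$f_0(z)=\mathbb E[f\mid z],\qquad e_f=f-f_0-\beta_f^\top u,\qquad \delta_f=1-\mathbb E\,\partial_zf\in[0,2].$$

The function $f_0$ is 1-Lipschitz and $|\beta_f|\le1$.

*Step 1: $s(e_f)\le2\delta_f$.* Write $f=F(vz+Uu)$, where $|v|^2+\|U\|_F^2\le1$ and $F$ is 1-Lipschitz on the range of $[v\ U]$. Let $A=\nabla F(vz+Uu)$, which exists almost surely and has $|A|\le1$.

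Since $v^\top\mathbb EA=1-\delta_f$, both $|v|$ and $|\mathbb EA|$ are at least $1-\delta_f$. Therefore $\|U\|_F^2\le2\delta_f$ and $\mathbb E|A-\mathbb EA|^2\le2\delta_f$. We have $\mathbb E[e_f\mid z]=0$, so Poincaré's inequality in $u$ gives

$$\mathbb Ee_f^2\le\mathbb E|U^\top(A-\mathbb EA)|^2\le4\delta_f^2.$$

Also, $e_f$ is a uniformly Lipschitz function of $k+2$ linear forms. Lemma 6 thus gives $s_n(e_f)\le2\delta_f+o(1)$.

*Step 2: if $f=\varphi(p)$, then $\delta_p\le2\delta_f$.* We have

$$\delta_f=\mathbb E[(1-\partial_zp)\mathbf 1\{p>0\}]+\mathbb P(p\le0)$$

and $0\le1-\partial_zp\le2$. The same argument applies to $\varphi_-$.

*Step 3: induction on depth.* Put $H=\sqrt{\log(1/\kappa)}$. We claim that for each fixed $\delta\ge\kappa$,

$$\mathcal W(\{e_f:f\in\mathcal F_l,\ \delta_f\le\delta\})\le C_lH\delta+o(1). \tag{7}$$

For $l=1$ we have $e_f=0$. Assume (7) at depth $l-1$, and consider $f=\varphi(p)$ or $\varphi_-(p)$ with $\delta_f\le\delta$. Group these functions by the choice of activation and by the points of a $\kappa$-net of the unit ball nearest to $\beta_p$ and $\beta_f$. There are at most $2(3/\kappa)^{2d}$ groups.

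Within a group, write $p=p_0+\beta_p^\top u+e_p$. By Lemma 7(a,b), Step 2 and the induction hypothesis, these $p$ form a class with

$$\mathcal W\le1.5\kappa+2C_{l-1}H\delta+o(1).$$

By Lemma 7(c), the same bound holds for the corresponding $f$. Passing to $e_f=f-f_0-\beta_f^\top u$ adds at most $1.5\kappa+o(1)$. By Step 1 and (3), the union over groups adds at most $CH\delta+o(1)$. This proves (7) with $\mathcal E_l$ in place of $\mathcal F_l$, for some constant $C'$.

Use this bound at the finitely many levels $\delta=2^j\kappa\le4$, together with concentration. For all $f\in\mathcal E_l$ we obtain

$$G(e_f)/\sqrt\kappa\le C'H(2\delta_f+\kappa)+\Delta, \tag{8}$$

where $\Delta\ge0$ does not depend on $f$ and $\mathbb E_\epsilon\Delta=o(1)$. Both sides of (8) are affine in $f$ and unchanged by adding constants. By (4), inequality (8) holds on all of $\mathcal F_l$. This gives (7) with $C_l=3C'$.

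*Step 4.* The case $M=0$ is trivial. Otherwise, apply (8) at depth $L$ to $f/M$, noting that $M\delta_{f/M}=D$. Bound $G(f_0)$ and $G(\beta_f^\top u)$ by Lemma 7 and concentration. The fixed term $\kappa$ absorbs the $o(1)$ errors. □

### A.3 A NETWORK THAT FITS NOISE

Consider a function $b+\sum_{j\le k}\pm m_j\varphi(w_j^\top x+b_j)$ with $|w_j|=1$, masses $m_j\ge0$ and total mass $N=\sum_jm_j$. On the training inputs, it is computed by a depth-$L$ network with

$$\sum_l\|W_l\|_F^2=LN^{2/L}. \tag{9}$$

To see this, use the first-layer rows $N^{1/L}\sqrt{m_j/N}\,w_j$ and one second-layer row with entries $\pm N^{1/L}\sqrt{m_j/N}$. Give each later layer a single weight $N^{1/L}$. Large biases keep the hidden neurons above the first layer active on the sample. In the same way, the linear target is a single neuron of mass $1$.

**Lemma 10.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Whp there is a two-layer function $h$ with at most $k-1$ neurons, each of mass at most $\sqrt\kappa$, such that*

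$$2G(h)-s_n(h)^2\ge c_0\kappa k,\qquad s_n(h)^2\le\kappa k.$$

*Proof.* Let $m=\lfloor(k-1)/4\rfloor\ge k/8$. In this proof write $x=(z_1,\dots,z_m,u)$. For a small absolute constant $\tau$, define

$$v_j=\frac1{\sqrt{nd}}\sum_i\epsilon_i\,\mathrm{sign}(z_{ij})\,u_i,\qquad h_j=\tfrac12\big(|z_j+\tau v_j^\top u|-|z_j-\tau v_j^\top u|\big).$$

Given the noise and the coordinates $z$, the vector $v_j$ is isotropic Gaussian, and $|v_j|=1+o(1)$. We have $h_j=\tau\,\mathrm{sign}(z_j)\,v_j^\top u-q_{v_j}$, where

$$q_v=\mathrm{sign}(z_j)\,\mathrm{sign}(v^\top u)\,(\tau|v^\top u|-|z_j|)_+ .$$

The first term of $h_j$ has $G=\tau\sqrt\kappa|v_j|^2+o(1)$.

For $|v|\le2$, a Gaussian integral gives $\mathbb Eq_v^2\le C\tau^3$. Lemma 6, applied to $|q_v|$, gives the same bound for $\|q_v\|_n^2$. Also $\|q_v-q_{v'}\|_n\le2\tau|v-v'|$. Dudley's bound therefore gives

$$\mathcal W(\{q_v:|v|\le2\})\le C\tau^{3/2}\sqrt{\log(1/\tau)}\le\tau/4$$

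for small $\tau$. Hence $G(h_j)\ge\tau\sqrt\kappa/2$ for all $j$ whp.

As a function of a fresh input, $h_j$ is odd in $z_j$, does not involve the other $z$ coordinates, and satisfies $|h_j|\le|z_j|$. So the $h_j$ are centered and orthogonal, and Lemma 6 gives $s_n(\sum_jh_j)^2\le m+o(1)$.

Take $h=\frac{\tau\sqrt\kappa}2\sum_jh_j$, which has $4m$ neurons. Then $2G(h)-s_n(h)^2\ge\tau^2\kappa m/5$, so we may set $c_0=\tau^2/40$. □

### A.4 PROPERTIES OF MINIMIZERS

Minimizers exist, because the penalty bounds the weights and the offsets can be clipped as in Lemma 8. For a network, write

$$r=s_n(f-g),\qquad Z=G(f-g),\qquad\rho=M^{2/L}.$$

Rescaling the layers without changing $f$ shows that a minimizer has $\|W_l\|_F^2=\rho$ for every $l$. Its residuals have mean zero, since $b_L$ is free. Hence $J-s_n(\sigma\epsilon)^2$ equals

$$\Phi=r^2-2Z+\lambda L\rho.$$

The best constant has the value $\Phi_0=s_n(g)^2+2G(g)=1+o(1)$, and $\Phi\le\Phi_0$.

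**Lemma 11.** *(a) Every minimizer, at any width, satisfies*

$$\lambda\rho=\mathrm{cov}_n(g-f,f)+G(f), \tag{10}$$

$$s_n(f)^2=\Phi_0-\Phi+(L-2)\lambda\rho. \tag{11}$$

*(b) Whp, $\ell(M)\le C\ell_\lambda$, $r^2\le C(1+\kappa k\ell_\lambda)$ and $\mathbf{Risk}=r^2+o(1)$.*

*(c) If $\lambda\ge C\Lambda\ell^{1-2/L}$, then $2Z\le r^2/2+\lambda\rho/4+o(1)$.*

*Proof.* (a) Differentiating $J$ in the scale of $(W_L,b_L)$ gives $\mathrm{cov}_n(y-f,f)=\lambda\rho$, which is (10). Substitution gives $J=s_n(y)^2-s_n(f)^2+(L-2)\lambda\rho$, which is (11).

(b) From $\Phi\le\Phi_0$ and (6),

$$r^2/2+\lambda LM^{2/L}\le3+C\kappa k\,\ell(M).$$

Taking logarithms gives $\ell(M)\le C(\ell_\lambda+\log\ell(M))$, and so $\ell(M)\le C\ell_\lambda$. The bound on $r^2$ follows. In particular, $M$ is bounded independently of $n$ and $d$, so Lemma 6 applies. The empirical mean of $f-g$ is that of $\sigma\epsilon$, which is $o(1)$. Thus $\mathbf{Risk}=r^2+o(1)$.

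(c) Here $\ell_\lambda\le C\ell$. By (5) and (6),

$$2Z-r^2/2\le\min\{4\sqrt\kappa M,\ C\kappa k\ell\}+o(1)\le C(\sqrt\kappa M)^{2/L}(\kappa k\ell)^{1-2/L}+o(1).$$

The main term on the right is at most $C\Lambda\ell^{1-2/L}\rho\le\lambda\rho/4$. □

For a linear target and bounded $M$, Stein's identity, Bessel's inequality and Lemma 6 give

$$|\beta_f|^2+(1-\mathbb E\,\partial_zf)^2\le r^2+o(1). \tag{12}$$

Comparing a minimizer with the target itself gives

$$r^2+\lambda L(\rho-1)\le2Z. \tag{13}$$

From now on, fix $c_1=c_0/(8L)$.

### A.5 PROOF OF THEOREM 1

**(a)** Inequality (13) and Lemma 11(c) give $(L-\frac14)\rho\le L+o(1)$, so $M\le2$.

If $1\le M\le2$, then $L(\rho-1)\ge2\log M\ge M-1$. If $M<1$, then $L(\rho-1)\ge L(M-1)$. By (12), $M-1\ge D-r-o(1)$. In both cases, (13) implies

$$r^2+\lambda(D-Lr)\le2Z+o(1). \tag{14}$$

By Lemma 9, (12) and $\lambda\ge C\sqrt{\kappa\log(1/\kappa)}$, the right side is at most $4\sqrt\kappa\,r+\frac\lambda2(D+\kappa)+o(1)$. Therefore $r^2+\lambda D/2\le(L+4)\lambda r+\lambda^2$, and

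$$r+D\le C\lambda. \tag{15}$$

Also $r\le5+o(1)$ by (2). This proves the upper bound.

For the lower bound, we may assume $r\le1/2$. Then (2) gives $M\ge1/5$ and $\rho\ge1/5$. By (10) and (5), $\lambda/5\le2r+4\sqrt\kappa$. Since $\lambda\ge40\sqrt\kappa$, we get $r\ge\lambda/20$.

**(b)** Let $\lambda\le c_1\Lambda$ and $N=\sqrt\kappa k$. Considering $N\le1$ and $N\ge1$ separately gives

$$\Lambda\min\{N,N^{2/L}\}=\kappa k,\qquad\Lambda\le\max\{\sqrt\kappa,\kappa k\}.$$

Since $M\ge\mathbb E\,\partial_zf$, inequality (12) gives $1-\rho\le\min\{1,r\}+o(1)$. Hence

$$\lambda L(1-\rho)\le\tfrac{c_0}8(\kappa k+\sqrt\kappa\,r)+o(1). \tag{16}$$

Together, (13), (16) and (6) give $r^2\le C\kappa k\ell_\lambda$.

Next compare with $g+h$, where $h$ comes from Lemma 10. By (9),

$$\Phi\le-c_0\kappa k+\lambda L(1+N)^{2/L}. \tag{17}$$

Using $(1+N)^{2/L}\le1+\min\{N,N^{2/L}\}$ and (16), we obtain

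$$r^2-2Z\le-\tfrac34c_0\kappa k+\tfrac{c_0}8\sqrt\kappa\,r+o(1).$$

It follows that $Z\ge c_0\kappa k/4$. Now (6) with $a=c_0/8$ gives $r^2\ge c\kappa k/\ell_\lambda$, and (5) gives $M\ge c\sqrt\kappa k$. □

### A.6 PROOF OF THEOREM 2

The upper bounds follow from Theorem 1(a) with the smallest $\lambda$ it allows.

For the lower bound, let $L\ge3$ and $k\ge\kappa^{-1/2}$. Then $\Lambda=\kappa^{1-1/L}k^{1-2/L}\le\kappa k$.

*Case $\lambda\le c_1\Lambda$.* Since $N\ge1$, inequality (17) gives $\Phi\le-c_0\kappa k/2$. By (11), $s_n(f)^2\ge1+c_0\kappa k/2-o(1)$. Thus

$$r\ge s_n(f)-s_n(g)\ge c\min\{1,\kappa k\}\ge c\min\{1,\Lambda\}.$$

*Case $\lambda>c_1\Lambda$.* Now $\ell_\lambda\le C\ell$. We may assume $r\le1/2$, so $M,\rho\ge1/5$. By (10), $\lambda\rho\le2r+Z+o(1)$.

If $Z\le\lambda\rho/2$, this gives $r\ge c\Lambda$. Otherwise, (5) gives $Z\le3\sqrt\kappa M$, and so

$$\tfrac12\lambda M^{2/L}<Z\le(3\sqrt\kappa M)^{2/L}Z^{1-2/L}.$$

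Hence $Z^{1-2/L}\ge c\Lambda\kappa^{-1/L}=c(\kappa k)^{1-2/L}$, that is, $Z\ge c\kappa k$. Inequality (6) with small $a$ gives

$$r^2\ge c\kappa k/\ell\ge c\min\{1,\Lambda^2\}/\ell. \qquad\square$$

### A.7 PROOF OF THEOREM 3

**(a)** Let $\kappa k\ge C$ and $\lambda\le c_1\Lambda$. Comparison with $h$ alone gives

$$\Phi\le1+2\sqrt{\kappa k}-c_0\kappa k+\lambda L(\kappa k^2)^{1/L}+o(1)\le\Phi_0-c_0\kappa k/2.$$

By (11), $s_n(f)^2\ge c_0\kappa k/2$. Since $r\ge s_n(f)-1-o(1)$, the claim follows.

**(b)** If $M=0$, the network is constant. If $M>0$, then (11) gives $s_n(f)^2\ge\lambda\rho>0$, and (2) gives $\rho\ge(s_n(f)/2)^{2/L}$. Therefore

$$s_n(f)^2\ge c\,\lambda^{L/(L-1)}. \tag{18}$$

The hypothesis $k\ge Ck_*$ implies $\kappa k\ge C$. Use the proof of (a) when $\lambda\le c_1\Lambda$, and (18) otherwise. In both cases, a minimizer with $M>0$ satisfies

$$s_n(f)^2\ge c\,\kappa k^{(L-2)/(L-1)}. \tag{19}$$

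For large $C$, the right side exceeds $9$. Then $r^2\ge s_n(f)^2/4>1$, which gives the dichotomy. A constant minimizer has risk $1+o(1)$, so $\mathbf{Risk}^*\ge1$. For sufficiently large fixed $\lambda$, inequality (18) contradicts Lemma 11(b). All minimizers are then constant, so $\mathbf{Risk}^*=1$.

The proof of (19) used only (2), (11) and the network $h$. So (19) holds simultaneously for all $\lambda>0$ and for networks of every width at least $k$, as stated in Section 4.

**(c)** Take $\lambda=C\Lambda\ell^{1-2/L}$, and let $f^\circ$ be the given network with its layers balanced. It does not depend on the noise, so $G(f^\circ-g)=o(1)$. Thus $\Phi\le A+\lambda LB^{2/L}+o(1)$. By Lemma 11(c), $\Phi\ge r^2/2-o(1)$. □

### A.8 PROOFS OF THEOREMS 4 AND 5

*Proof of Theorem 4.* Let $\Omega$ denote the penalty. Choose $\eta>0$ with $\omega_1(\eta)+\omega_2(\eta)\le c_0\kappa/8$. Let $\mu$ be the vector of signed masses of the function $h$ in Lemma 10, so that $|\mu|\le\sqrt{\kappa k}$. Realize $h$ on the sample as follows, using large biases as before.

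- Layer 1 has the directions of the neurons of $h$ as its nonzero rows, each with norm $\eta$.
- Layer 2 has $k$ identical rows $\eta\mu/|\mu|$.
- Layer 3 has one nonzero row $(\gamma/\sqrt k)(1,\dots,1)$, where $\gamma=|\mu|/(\eta^2\sqrt k)\le\eta^{-2}$.
- Each later layer has a single weight equal to $1$.

The penalty of this network is at most $c_0\kappa k/8$ plus a constant independent of $k$. For large $k$, a minimizer therefore satisfies

$$r^2-2Z+\Omega\le-c_0\kappa k/2.$$

This gives $Z\ge c_0\kappa k/4$ and, by (6), $\Omega\le C\kappa k\,\ell(M)$. Every row has norm at most $1+(\Omega/\alpha)^{1/p}$. Hence $M\le(k\,\ell(M))^{C'}$ and $\ell(M)\le C'\log k$, with constants $C'$ independent of $k$.

Now (6) with $a=c_0/8$ gives $r^2\ge c'k/\log k$. Since $M$ is bounded, Lemma 6 transfers this bound to the test risk. □

*Proof of Theorem 5.* In both problems, minimizers have balanced layers and residuals of mean zero.

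In (a), the penalty equals $2\lambda M$. Comparison with $g$ gives $r^2+2\lambda(M-1)\le2Z$. By (5) and $\lambda\ge8\sqrt\kappa$, we get $M\le2$. By (12), inequality (14) holds.

In (b), $M\le2$ holds by assumption and $g$ is feasible. So (13) holds, and with it (14).

In both cases the derivation of (15) applies, and Lemma 6 gives $\mathbf{Risk}\le C\lambda^2$. Finally, $M\le1+D+r+o(1)<2$ when $\lambda\le c$. The constraint in (b) is therefore inactive near each minimizer, which is thus a local minimum of (1). □
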